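# Minimax-Optimal Reward-free Steering by Volume Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ reasoning pays off only when the $N$ candidates differ in quality. Recent methods try to create such differences by steering the activations of parallel paths to span a large volume. Their theory covers the solver at a single step. It leaves open whether volume affects the outputs, and whether another strategy could do better. We address both questions by comparing reward-free steering with an oracle that knows the reward. For a closed-form volume rule, we prove that the standard deviation of the final scores is at least $\sqrt{2/\Gamma}$ times the oracle's gain, where $\Gamma$ bounds the total log-volume added. In an arbitrary model, this holds in mean square, up to the bias of a linear probe, against an oracle that steers along activation differences. For unknown time-varying linear dynamics it holds surely, and no reward-free policy can improve the rate or, asymptotically, the constant. Under a separate budget for each path, the optimal Best-of-$N$ gain is of order $\sqrt{(\log N)/\Gamma}$ times the oracle's gain. In linear-Gaussian models, the volume rule never lowers Pass@$N$, for any linear reward and any threshold.

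## 1 Introduction

A language model (LM) often solves a hard problem by generating $N$ solutions and keeping the best one. If the paths collapse onto the same reasoning, the extra samples are wasted. Khanh et al. (2025) proposed SPREAD to counter this collapse. At a sequence of synchronization anchors, SPREAD adds short steering vectors to the $N$ hidden activations so as to maximize the volume they span. STARS (Zhu et al. 2026) applies the same principle with orthogonal steering vectors. Neither method uses a reward.

The principle rests on the hypothesis that activation volume produces useful variation in the outputs. Khanh et al. note that this need not be true, and they support it with a regression test. The hypothesis is far from evident. Volume is maximized greedily, the model may rotate or erase an intervention before the next anchor, and the method never learns which direction matters.

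We study the hypothesis through competitive analysis. The benchmark is an oracle that knows, at each anchor, the direction that raises the final score, and spends its whole budget on that direction. We ask what fraction of the oracle's gain is available without this knowledge, and which policy attains it. For linear dynamics, the answer is governed by the logarithm $\Gamma$ of the factor by which steering can inflate volume, and greedy volume maximization attains it.

**Contributions.** Our results are the following.

- We link activation volume to output diversity and Pass@$N$ in an arbitrary generative model (Theorem 4). The bound holds for all scores simultaneously. Apart from the probe bias, it has no explicit dependence on the horizon or the hidden dimension.
- In linear-Gaussian models, we show that volume steering stochastically increases the best score (Theorem 5).
- Our main result determines the power of reward-free steering for linear dynamics (Theorem 7). The minimax ratio for diversity is asymptotically $\sqrt{2/\Gamma}$. For Best-of-$N$ under per-path budgets, it is of order $\sqrt{(\log N)/\Gamma}$.
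- We show that the details of the rule matter. Solving the original SPREAD problem exactly at every anchor can reduce output diversity exponentially (Proposition 10).

Section 2 discusses earlier work. Section 3 introduces the rule and its general guarantee, Section 4 gives the minimax analysis, and Section 5 compares the rule with alternatives.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $B$ for the unit ball. Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, with $N\ge2$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/N$. A vector $z\in\mathbb R^N$ has mean $\bar z$ and standard deviation $\operatorname{sd}(z)=\|\Pi z\|/\sqrt N$. The expected maximum of $N$ independent standard normal variables is $m_N\sim\sqrt{2\log N}$. The appendix contains the proofs.

## 2 Literature Review

**Activation steering and diversity.** Supervised methods obtain a steering direction from labelled activations, through contrasts (Turner et al. 2023) or linear probes (Li et al. 2023). Our oracle idealizes these methods. For SPREAD and STARS, the known guarantees concern the optimization problem at one anchor, chiefly convergence to a stationary point. Tuyls et al. (2025) report Pass@$N$ gains from selecting responses with an elliptical bonus on hidden states. We know of no earlier competitive guarantee or minimax lower bound for reward-free activation steering.

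**Ellipsoids and ensembles.** Several of our ingredients come from other fields.

- Moving an ensemble deterministically so as to add a prescribed covariance is used in square-root Kalman filtering (Raanes, Carrassi, and Bertino 2015). Our update has this form.
- Greedy maximum-volume ellipsoids inside reachable sets go back to Chernousko (1994).
- Charging importance weights to a log-determinant is the accounting behind online Lewis weights (Woodruff and Yasuda 2023). Our upper bounds use the same accounting. A related square root of a log-volume ratio appears in streaming ellipsoidal rounding (Makarychev, Manoj, and Ovsiankin 2022).
- Our hard instance is a smoothed, multidimensional version of the random binary-search adversary of online learning (Ben-David, Pál, and Shalev-Shwartz 2009).

The streaming algorithms read their input and update a matrix. Here the ellipsoid must be realized by $N$ trajectories with limited budgets and unknown dynamics, and we seek the optimal guarantee over all policies.

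## 3 Volume Steering under the Competitive Lens

There are $T$ anchors. At anchor $t$, a policy sees the activations $H_t=[h_1^t,\dots,h_N^t]\in\mathbb R^{p\times N}$ and chooses steering vectors $V_t=[v_1^t,\dots,v_N^t]$. Generation then proceeds in an arbitrary, possibly random and nonlinear, way. The finished paths receive scores $R\in\mathbb R^N$, which the policy never sees. Given radii $r_t>0$, we consider two budgets:

$$\text{per-path: }\ \|v_i^t\|\le r_t\ \ \forall i,\qquad\qquad \text{pooled: }\ \|V_t\|_F^2\le Nr_t^2 .$$

**Definition 1 (Volume).** The volume $\operatorname{Vol}_n(H)$ is the product of the $n$ largest singular values of $H\Pi/\sqrt N$.

For $n=\operatorname{rank}(H\Pi)$, the Cauchy–Binet formula shows that $\operatorname{Vol}_n(H)^2$ is proportional to the sum of the squared volumes of all $n$-simplices with vertices among the activations. With this $n$, we solve

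$$\max_{\|V\|_F^2\le Nr^2}\ \operatorname{Vol}_n\!\left(H+\tfrac12V\right)\tag{1}$$

and apply the full step $V$. In comparison with SPREAD, Problem (1) centers the activations, drops the added identity matrix, pools the budget, and measures volume at the midpoint of the step. Algorithm 1 solves it with one singular value decomposition and one scalar equation.

> **Algorithm 1: Volume steering at one anchor**
>
> **Require:** activations $H$, radius $r$.
> 1. Set $S=H\Pi H^\top/N$. If $S=0$, return $V=0$.
> 2. Let $s_1^2\ge\dots\ge s_n^2$ be the positive eigenvalues of $S$, and let $P$ be the orthogonal projection onto its range.
> 3. Find the unique $\nu>0$ with $\sum_j\big(\sqrt{s_j^2+\nu}-s_j\big)^2=r^2$.
> 4. **Return** $V=\big[(S+\nu P)^{1/2}-S^{1/2}\big](S^{1/2})^\dagger H\Pi$.

**Proposition 2 (One step).** *Let $S\ne0$. The output of Algorithm 1 solves (1), preserves the mean activation, and changes the covariance to $S^+=S+\nu P$. The added log-volume $\gamma=\frac12\sum_j\log(1+\nu/s_j^2)$ satisfies*

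$$r^2/\nu\le\min\{n,\gamma/2\}.\tag{2}$$

*Moreover,*

$$(S^+)^{1/2}B\subseteq S^{1/2}B+rPB .\tag{3}$$

Thus every direction in the span gains variance at least $2r^2/\gamma$. Independent isotropic perturbations of the same length add only $r^2/p$. To pass from activations to scores, we use linear probes. They appear only in the analysis.

**Definition 3 (Probe bias).** Fix $w_t\in\mathbb R^p$ and $b_t\in\mathbb R$ for $t\le T$. Put

$$z_t=H_t^\top w_t+b_t\mathbf 1,\qquad z_t^+=z_t+V_t^\top w_t,\qquad z_{T+1}=R,$$

and assume these vectors are square integrable. Let $\mathcal F_t$ be the history up to and including the choice of $V_t$. The bias $\varepsilon_t\ge0$ is defined by

$$\varepsilon_t^2=\mathbb E\Big[\operatorname{sd}\big(\mathbb E[z_{t+1}\mid\mathcal F_t]-z_t^+\big)^2\Big].$$

The biases vanish if $w_t^\top(h_i^t+v_i^t)+b_t$ always equals the expected score of path $i$ when no further steering is applied. Sampling noise does not count as bias.

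Write $P_t,\nu_t,\gamma_t$ for the quantities of Algorithm 1 at anchor $t$, with all three set to zero if the covariance vanishes. Consider an oracle that knows the probes and steers along linear combinations of the current activation differences, as contrastive methods do. Its total gain in probe value is

$$G=\sum_{t=1}^T r_t\|P_tw_t\|.$$

**Theorem 4 (Volume forces output diversity).** *Run Algorithm 1 at every anchor. For every model, score and sequence of probes, with the convention $0/0=0$,*

$$\big(\mathbb E\operatorname{sd}(R)^2\big)^{1/2}\ \ge\ \beta\ \triangleq\ \left(\mathbb E\,\frac{2G^2}{\sum_t\gamma_t}\right)^{1/2}-\sum_t\varepsilon_t .$$

*If the scores are correctness indicators, then $\mathrm{Pass@}N\ge4\max\{\beta,0\}^2$.*

The denominator is observed during generation. Some restriction on the oracle's directions is unavoidable. With one anchor and a uniformly random unit probe $w$, every policy has $\mathbb E\operatorname{sd}(V^\top w)^2\le r^2/p$, while an unrestricted oracle gains $r$.

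## 4 Minimax Analysis of Best-of-$N$ Steering

### 4.1 Linear Models

A *linear-Gaussian model* has the form

$$h_i^{t+1}=J_t(h_i^t+v_i^t)+c_t+\zeta_i^t,\qquad R_i=w^\top h_i^{T+1}.\tag{4}$$

The noises $\zeta_i^t\sim\mathcal N(0,\Omega_t)$ are independent of one another and of the past. The data $J_t,c_t,\Omega_t,w$ are arbitrary and unknown to the policy. This is the first-order model of paths that stay near a common trajectory, as they do under diversity collapse. The probes

$$w_{T+1}=w,\quad b_{T+1}=0,\qquad w_t=J_t^\top w_{t+1},\quad b_t=b_{t+1}+w_{t+1}^\top c_t$$

have zero bias. We call the start *isotropic* if $H_1O$ has the same law as $H_1$ for every orthogonal $O$ with $O\mathbf 1=\mathbf 1$. Independent, identically distributed Gaussian activations have this property.

**Theorem 5 (Volume steering never hurts).** *Consider a linear-Gaussian model with an isotropic start. Let $R$ be the scores under Algorithm 1, and let $R^\circ$ be the scores without steering. Then*

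$$\mathbb P\big(\max_iR_i\ge u\big)\ge\mathbb P\big(\max_iR_i^\circ\ge u\big)\quad\forall u\in\mathbb R,$$

*and $\mathbb E\max_iR_i\ge\mathbb E\bar R^\circ+m_N\,\mathbb E\operatorname{sd}(R)$.*

### 4.2 Optimality among All Policies

For the minimax question we remove the noise, so that any new diversity must come from steering. We also let the model retain only a few directions between anchors, which allows $N\ll p$.

**Definition 6 (Model class).** The class $\mathfrak F(d,\Gamma)$ consists of the models (4) with $c_t=0$, $\Omega_t=0$, any horizon and any radii, that satisfy the following conditions.

1. There are subspaces $U_t\subseteq\mathbb R^p$ of a common dimension $n\le d$. The map $J_t$ sends $U_t$ bijectively onto $U_{t+1}$ and vanishes on $U_t^\perp$. Also $0\ne w\in U_{T+1}$. We use orthonormal bases to identify each $U_t$ with $\mathbb R^n$.
2. The start is $H_1=\sqrt N S_1^{1/2}O$. Here $S_1\succ0$, and $O$ is uniform among $n\times N$ matrices whose rows are orthonormal and orthogonal to $\mathbf 1$.
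3. The reachable sets $K_1=S_1^{1/2}B$ and $K_{t+1}=J_t(K_t+r_tB)$ satisfy
$$\log\frac{\operatorname{vol}(K_{T+1})}{\operatorname{vol}(J_T\cdots J_1K_1)}\le\Gamma .$$

Severe initial collapse has only a logarithmic cost: shrinking $K_1$ by a factor $\epsilon$ raises the left side by at most $d\log(1/\epsilon)$.

In this class an unsteered path has expected score zero. The largest amount by which any steering with radii $r_t$ can raise the score of a path is

$$\mathrm{OPT}=\sum_{t=1}^Tr_t\|w_t\|.$$

This benchmark is unrestricted and does not depend on the policy. A *reward-free policy* may be randomized. At anchor $t$ it may use $d$, $\Gamma$, $T$, the radii, the activations seen so far, and even $J_1,\dots,J_{t-1}$.

**Theorem 7 (Minimax optimality).** *Let $2\le d\le p$, $N>d$ and $\Gamma>0$.*

*(a) On every model in $\mathfrak F(d,\Gamma)$, Algorithm 1 satisfies*

$$\operatorname{sd}(R)\ge\sqrt{2/\Gamma}\;\mathrm{OPT}\ \text{ surely},\qquad \mathbb E\max_iR_i\ge m_N\sqrt{2/\Gamma}\;\mathrm{OPT}.$$

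*(b) Let $c>\sqrt{(d+1)/(d-1)}$. There is $\Gamma_0$, depending only on $c$ and $d$, such that the following holds for $\Gamma\ge\Gamma_0$. For every reward-free policy with pooled budgets, some model in $\mathfrak F(d,\Gamma)$ has*

$$\mathbb E\operatorname{sd}(R)\le c\sqrt{2/\Gamma}\;\mathrm{OPT}.$$

*For every reward-free policy with per-path budgets, some model in $\mathfrak F(d,\Gamma)$ has*

$$\mathbb E\max_iR_i\le c\sqrt{2\log N}\,\sqrt{2/\Gamma}\;\mathrm{OPT}.$$

*(c) Suppose $N\ge\max\{8,2d+2\}$ and $\Gamma\ge d\log N$. Algorithm 2 below obeys the per-path budgets, and on every model in $\mathfrak F(d,\Gamma)$ it satisfies*

$$\mathbb E\max_iR_i\ge\tfrac1{50}\sqrt{(\log N)/\Gamma}\;\mathrm{OPT}.$$

Parts (a) and (b) identify the optimal diversity, including its constant, as $\Gamma\to\infty$ and then $d\to\infty$. Algorithm 1 uses neither $d$ nor $\Gamma$ and keeps no memory. In this limit, planning and system identification therefore offer no worst-case advantage over greedy volume maximization.

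Since $m_N\sim\sqrt{2\log N}$, Algorithm 1 also asymptotically reaches the Best-of-$N$ ceiling in (b). However, it meets each path's budget only in mean square. Part (c) shows that the same order is attainable under the hard constraints used by SPREAD.

### 4.3 Per-path Budgets

Algorithm 2 applies the covariance update of Algorithm 1 to a virtual Gaussian cloud. Each steered path follows the normalized log-volume gradient at its own virtual particle. The particles are redrawn $O(\log N)$ times, which gives every path several independent chances to move in the right direction.

> **Algorithm 2: Volume steering with per-path budgets**
>
> Leave the first $d$ paths unsteered. Their activations at anchors $t$ and $t+1$ determine $J_t$. Call the other paths *followers*. Set $\theta=3\Gamma/\log_2N$ and $C_1=S_1$, and open the first epoch. At anchor $t$:
> 1. If an epoch has just opened, draw $x_i^t\sim\mathcal N(0,C_t)$ independently for each follower.
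> 2. Compute $\nu_t$ from $(C_t,r_t)$ as in Algorithm 1. Set $C_t^+=C_t+\nu_tI$.
> 3. For each follower, draw a fresh $g_i^t\sim\mathcal N(0,I)$ and set
> $$\hat x_i^t=x_i^t+\sqrt{\nu_t}\,g_i^t,\qquad y_i^t=(C_t^+)^{-1}\hat x_i^t,\qquad v_i^t=r_t\,y_i^t/\|y_i^t\|.$$
> 4. Once $J_t$ is known, set $C_{t+1}=J_tC_t^+J_t^\top$ and $x_i^{t+1}=J_t\hat x_i^t$.
> 5. If $t<T$ and the sum of $r_s^2/\nu_s$ over the current epoch has reached $\theta$, divide $C_{t+1}$ by $4$ and open a new epoch.

The next lemma shows that normalization preserves the useful correlation, whatever the conditioning of the cloud.

**Lemma 8 (Normalized Gaussian correlation).** *Let $(y,Z)\in\mathbb R^n\times\mathbb R$ be centered and jointly Gaussian, with $\operatorname{Cov}(y)\succ0$. Suppose $\mathbb E\|y\|^2=f^2$, $\mathbb EZ^2=\sigma^2>0$ and $\mathbb E[yZ]=w$. Then*

$$\mathbb E\left[\operatorname{sign}(Z)\frac{w^\top y}{\|y\|}\right]\ge\sqrt{\frac2{3\pi}}\ \frac{\|w\|^2}{f\sigma}.$$

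## 5 Comparison with Other Steering Rules

**Example 9 (Linear versus diffusive growth).** Let $-J_t$ be the orthogonal projection onto an unknown $d$-dimensional subspace that contains the unit vector $w$. Take $r_t=1$, and $S_1=I$ on that subspace. Then $\mathrm{OPT}=T$ and $\Gamma=d\log(T+1)$, so Algorithm 1 gives

$$\operatorname{sd}(R)\ge T\sqrt{\frac{2}{d\log(T+1)}}.$$

Independent random unit steering vectors give $\mathbb E\operatorname{sd}(R)^2\le1+T/p$. If each path keeps one steering vector throughout, its contributions alternate in sign and $\operatorname{sd}(R)\le2$.

In a noiseless linear model, Algorithm 1 never decreases $\operatorname{sd}(R)$, whatever the start (see (5) below). The original SPREAD rule maximizes $\log\det[I+(H+V)^\top(H+V)]$ under per-path budgets, and it does not share this property.

**Proposition 10 (SPREAD can erase diversity).** *Let $N=p=3$. There is a radius $r$ such that, for every $k\ge1$, some noiseless linear model with a fixed start, $T=3k$ and $r_t=r$ has the following property. The SPREAD problem has a unique global maximizer at every anchor, and steering by these maximizers gives*

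$$\operatorname{sd}(R)\le1.4^{-k}\operatorname{sd}(R^\circ),\qquad\text{where }\operatorname{sd}(R^\circ)>0 .$$

The construction exploits the different Lagrange multipliers that separate constraints assign to different paths. It is a worst-case statement and does not contradict the reported empirical gains.

## 6 Conclusions

Activation volume provably turns into variation of every score that a linear probe tracks accurately. For linear dynamics, greedy volume maximization is asymptotically minimax optimal for diversity. The price of not knowing the reward in Best-of-$N$ steering is of order $\sqrt{\Gamma/\log N}$.

Three limitations remain. The optimality results concern linear dynamics, and Theorem 4 is informative for a real LM only when its probe bias is small. The Best-of-$N$ constant under per-path budgets is not determined. We have not tested the proposed rules empirically.

## References

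Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic Online Learning. *COLT*.

Chernousko, F. L. 1994. *State Estimation for Dynamic Systems*. CRC Press.

Khanh, L. T. H.; Zhu, D.; Yue, M.-C.; and Nguyen, V. A. 2025. Test-time Diverse Reasoning by Riemannian Activation Steering. arXiv:2511.08305.

Li, K.; Patel, O.; Viégas, F.; Pfister, H.; and Wattenberg, M. 2023. Inference-Time Intervention: Eliciting Truthful Answers from a Language Model. *NeurIPS*.

Makarychev, Y.; Manoj, N. S.; and Ovsiankin, M. 2022. Streaming Algorithms for Ellipsoidal Approximation of Convex Polytopes. *COLT*. arXiv:2206.07250.

Mirsky, L. 1960. Symmetric Gauge Functions and Unitarily Invariant Norms. *Quarterly Journal of Mathematics* 11: 50–59.

Raanes, P. N.; Carrassi, A.; and Bertino, L. 2015. Extending the Square Root Method to Account for Additive Forecast Noise in Ensemble Methods. *Monthly Weather Review* 143.

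Turner, A. M.; et al. 2023. Steering Language Models with Activation Engineering. arXiv:2308.10248.

Tuyls, J.; Foster, D. J.; Krishnamurthy, A.; and Ash, J. T. 2025. Representation-Based Exploration for Language Models: From Test-Time to Post-Training. Preprint.

Woodruff, D. P.; and Yasuda, T. 2023. Online Lewis Weight Sampling. *SODA*. arXiv:2207.08268.

Zhu, D.; Khanh, L. T. H.; Cheung, A. Y.-M.; Yue, M.-C.; and Nguyen, V. A. 2026. Exploring Diverse Generation Paths via Inference-time Stiefel Activation Steering. *ICLR*. arXiv:2601.22010.

## Appendix A: Proofs of Main Results

**Proof of Proposition 2.** Write the singular value decomposition as $H\Pi=\sqrt N\sum_js_ju_jo_j^\top$, where $o_j\perp\mathbf 1$. Put $s_j^+=\sqrt{s_j^2+\nu}$ and $\delta_j=s_j^+-s_j$. Then $V=\sqrt N\sum_j\delta_ju_jo_j^\top$. Hence $\|V\|_F^2=Nr^2$, $V\mathbf 1=0$ and $S^+=S+\nu P$.

The nonzero singular values of $(H+V/2)\Pi/\sqrt N$ are $\mu_j=s_j+\delta_j/2$, and $\delta_j\mu_j=\nu/2$. Let $\mu_1'\ge\dots\ge\mu_n'$ be the $n$ largest singular values for another feasible point. We may assume they are positive. The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance (Mirsky 1960), so $\sum_j(\mu_j'-s_j)^2\le r^2/4$. Concavity of the logarithm and Cauchy–Schwarz give

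$$\sum_j\log\frac{\mu_j'}{\mu_j}\le\sum_j\frac{\mu_j'-\mu_j}{\mu_j}=\frac2\nu\Big(\sum_j\delta_j(\mu_j'-s_j)-\frac{r^2}2\Big)\le0 .$$

Thus $V$ solves (1). Next,

$$\frac{\delta_j^2}{\nu}=\frac{s_j^+-s_j}{s_j^++s_j}=\tanh\Big(\frac12\log\frac{s_j^+}{s_j}\Big).$$

Summing over $j$ and using $\tanh x\le\min\{1,x\}$ proves (2). Finally, $(S^+)^{1/2}-S^{1/2}=\sum_j\delta_ju_ju_j^\top$ has operator norm at most $r$, which proves (3). ∎

**Proof of Theorem 4.** Let $S_t$ be the covariance at anchor $t$. Since $\operatorname{sd}(z_t)^2=w_t^\top S_tw_t$, Proposition 2 gives

$$\operatorname{sd}(z_t^+)^2=\operatorname{sd}(z_t)^2+\nu_t\|P_tw_t\|^2 .\tag{5}$$

By (2) and Cauchy–Schwarz, omitting anchors with $S_t=0$,

$$\sum_t\nu_t\|P_tw_t\|^2\ge\sum_t\frac{2r_t^2\|P_tw_t\|^2}{\gamma_t}\ge\frac{2G^2}{\sum_t\gamma_t}.\tag{6}$$

Put $a_t=(\mathbb E\operatorname{sd}(z_t)^2)^{1/2}$ and $\Delta_t=\mathbb E[\nu_t\|P_tw_t\|^2]$. Conditional Jensen, the triangle inequality in $L^2$, and (5) yield

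$$a_{t+1}\ge\Big(\mathbb E\operatorname{sd}\big(\mathbb E[z_{t+1}\mid\mathcal F_t]\big)^2\Big)^{1/2}\ge\sqrt{a_t^2+\Delta_t}-\varepsilon_t .$$

The map $a\mapsto\sqrt{a^2+\Delta_t}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Induction therefore gives

$$a_{t+1}+\sum_{s\le t}\varepsilon_s\ge\Big(\sum_{s\le t}\Delta_s\Big)^{1/2}.$$

Taking $t=T$ and applying (6) proves the first claim.

For binary scores, $\operatorname{sd}(R)^2\le1/4$, and $\operatorname{sd}(R)=0$ when all paths fail. Hence $\mathrm{Pass@}N\ge4\,\mathbb E\operatorname{sd}(R)^2$. ∎

**Proof of Theorem 5.** Let $O$ be orthogonal with $O\mathbf 1=\mathbf 1$. Algorithm 1 satisfies $V(HO)=V(H)O$, and the law of the noise matrix is invariant under right multiplication by $O$. By induction, $H_tO$ has the same law as $H_t$. Consequently,

$$R\ \overset{d}{=}\ \bar R\,\mathbf 1+\sqrt N\operatorname{sd}(R)\,\Theta,\tag{7}$$

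where $\Theta$ is uniform on the unit sphere of $\mathbf 1^\perp$ and independent of $(\bar R,\operatorname{sd}(R))$. The same representation holds for $R^\circ$.

With the probes of Section 4.1, we have $z_{t+1}=z_t^++\tau_tg$. Here $\tau_t^2=w_{t+1}^\top\Omega_tw_{t+1}$, and $g\sim\mathcal N(0,I_N)$ is independent of the past. The variables $\bar g$ and $\Pi g$ are independent. The law of $\|\Pi z+\tau_t\Pi g\|$ depends on $z$ only through $\|\Pi z\|$. It is a scaled noncentral chi law, or a point mass if $\tau_t=0$, and so it is stochastically nondecreasing in $\|\Pi z\|$.

Call a function of $z$ *monotone* if it depends only on $(\bar z,\operatorname{sd}(z))$ and is nondecreasing in the second argument. Since $\max_i\Theta_i\ge0$, the function

$$\phi_{T+1}(z)=\mathbb P\big(\bar z+\sqrt N\operatorname{sd}(z)\max_i\Theta_i\ge u\big)$$

is monotone. By the preceding paragraph, so is each $\phi_t(z)=\mathbb E\phi_{t+1}(z+\tau_tg)$. Steering preserves $\bar z_t$ and does not decrease $\operatorname{sd}(z_t)$. Thus

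$$\mathbb E\phi_{t+1}(z_{t+1})=\mathbb E\phi_t(z_t^+)\ge\mathbb E\phi_t(z_t),$$

with equality in the unsteered process. Chaining these inequalities and using (7) proves the first claim.

For the second claim, note that

$$m_N=\mathbb E\max_i(\Pi g)_i=\mathbb E\|\Pi g\|\cdot\mathbb E\max_i\Theta_i\le\sqrt N\,\mathbb E\max_i\Theta_i .$$

Combine this with (7) and $\mathbb E\bar R=\mathbb E\bar z_1=\mathbb E\bar R^\circ$. ∎

**Proof of Theorem 7(a).** By induction, $S_t$ has range $U_t$. Since $w_t\in U_t$, we have $G=\mathrm{OPT}$. There is no noise, so $z_{t+1}=z_t^+$, and (5)–(6) give $\operatorname{sd}(R)^2\ge2\,\mathrm{OPT}^2/\sum_t\gamma_t$.

By (3) and induction, $S_t^{1/2}B\subseteq K_t$. At anchor $t$, steering multiplies the volume of this ellipsoid by $e^{\gamma_t}$, and the model multiplies it by $|\det J_t|$. Therefore

$$e^{\sum_t\gamma_t}\operatorname{vol}(J_T\cdots J_1K_1)=\operatorname{vol}(S_{T+1}^{1/2}B)\le\operatorname{vol}(K_{T+1}).\tag{8}$$

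Hence $\sum_t\gamma_t\le\Gamma$, which proves the first inequality. The second follows from Theorem 5. ∎

**Proof of Theorem 7(b).** Put $m=d-1$ and fix $a\in(0,1)$. Asymptotic notation refers to $T\to\infty$, with constants depending only on $m$ and $a$. Take $U_t=\mathbb R\times\mathbb R^m$, $S_1=I$, $r_t=1$, $w=(1/T,0)$ and

$$J_t(x,y)=(x+T\xi_t^\top y,\ ay),$$

where the $\xi_t$ are independent and uniform on $\{-1,1\}^m$.

*Volume growth.* Let $\rho=1+1/(1-a)$. By induction, $\|y\|\le\rho$ on $K_t+B$. It follows that $|x|\le1+T+T^2\sqrt m\,\rho$ on $K_{T+1}$. Since $\det J_t=a^m$, the log-volume ratio in Definition 6 is at most $mT\log(1/a)+O(\log T)$ for every $\xi$. For large $\Gamma$ we can therefore choose

$$T=(1-o(1))\frac{\Gamma}{m\log(1/a)}\tag{9}$$

so that all these models belong to $\mathfrak F(d,\Gamma)$.

*The oracle.* The probes are $w_t=(1/T,Z_t)$, with $Z_t=\sum_{s=t}^Ta^{s-t}\xi_s$. The coordinates of $Z_t$ are independent. Each has variance $\omega_t=(1-a^{2(T-t+1)})/(1-a^2)$ and fourth moment at most $3\omega_t^2$. By Hölder's inequality,

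$$\mathbb E\|Z_t\|\ge\frac{(\mathbb E\|Z_t\|^2)^{3/2}}{(\mathbb E\|Z_t\|^4)^{1/2}}\ge\frac{m\sqrt{\omega_t}}{\sqrt{m+2}} .$$

Summing over $t$ gives

$$\mathbb E\,\mathrm{OPT}\ge\frac{m\,(T-O(1))}{\sqrt{(m+2)(1-a^2)}} .\tag{10}$$

*The policy.* Steering outside $U_t$ has no effect, so write $v_i^t=(\alpha_i^t,\eta_i^t)\in\mathbb R\times\mathbb R^m$. Expanding $R_i=w_1^\top h_i^1+\sum_tw_t^\top v_i^t$ gives

$$R_i=w_1^\top h_i^1+\frac1T\sum_t\alpha_i^t+M_i,\qquad M_i=\sum_t\xi_t^\top q_i^t,\qquad q_i^t=\sum_{s\le t}a^{t-s}\eta_i^s .$$

The vector $q_i^t$ is chosen before anything about $\xi_t$ is revealed, so $M_i$ is a sum of martingale differences.

Under pooled budgets, the triangle inequality gives $\sum_i\|q_i^t\|^2\le N/(1-a)^2$. Hence $\mathbb E\|M\|^2\le NT/(1-a)^2$. The first term of $R$ has standard deviation $\|w_1\|=O(1)$, and the second has standard deviation at most $1$. Therefore

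$$\mathbb E\operatorname{sd}(R)\le\frac{\sqrt T}{1-a}+O(1).\tag{11}$$

Under per-path budgets, $\|q_i^t\|\le1/(1-a)$. Iterating $\mathbb Ee^{\lambda\xi^\top q}\le e^{\lambda^2\|q\|^2/2}$ shows that $M_i$ is sub-Gaussian with variance proxy $T/(1-a)^2$.

Given $\xi$, the variable $w_1^\top h_i^1/\|w_1\|$ is distributed as one coordinate of a uniform point on the sphere of radius $\sqrt{N-1}$ in $\mathbb R^{N-1}$. It is symmetric, and its even moments are at most those of a standard normal. It is therefore sub-Gaussian with variance proxy $1$.

The expected maximum of $N$ centered sub-Gaussian variables with proxy $s^2$ is at most $s\sqrt{2\log N}$, whether or not they are independent. The middle term of $R_i$ is at most $1$. Thus

$$\mathbb E\max_iR_i\le\sqrt{2\log N}\Big(\frac{\sqrt T}{1-a}+O(1)\Big).\tag{12}$$

*Conclusion.* By (9) and (10), the right side of (11) is at most

$$(1+o(1))\left(\frac{d+1}{d-1}\cdot\frac{(1+a)\log(1/a)}{1-a}\cdot\frac1\Gamma\right)^{1/2}\mathbb E\,\mathrm{OPT}.$$

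The middle factor tends to $2$ as $a\uparrow1$. Choose $a$ close to $1$, and then $\Gamma_0$ large, so that this expression is at most $c\sqrt{2/\Gamma}\,\mathbb E\,\mathrm{OPT}$. By (11) and (12), each claimed inequality holds on average over $\xi$. Hence each holds for some $\xi$. ∎

Part (c) uses Lemma 8, which we prove first.

**Proof of Lemma 8.** Let $C=\operatorname{Cov}(y)$, and write $Z=w^\top C^{-1}y+Z'$ with $Z'$ independent of $y$. Let $\mathbb E_s$ denote expectation under the probability measure whose density is proportional to $e^{-s^2\|y\|^2}$. Under this measure, $(y,Z)$ is centered Gaussian. The covariance of $y$ becomes $(I+2s^2C)^{-1}C$, while $Z'$ keeps its law and its independence. Therefore

$$\mathbb E_sZ^2\le\sigma^2,\qquad \mathbb E_s[Z\,w^\top y]=w^\top(I+2s^2C)^{-1}w\ge\|w\|^2e^{-2s^2f^2}.$$

A centered Gaussian pair satisfies $\mathbb E[\operatorname{sign}(Z)Y]=\sqrt{2/\pi}\;\mathbb E[ZY]/(\mathbb EZ^2)^{1/2}$. Also $\mathbb Ee^{-s^2\|y\|^2}\ge e^{-s^2f^2}$ by Jensen. It follows that

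$$\mathbb E\big[\operatorname{sign}(Z)\,w^\top y\;e^{-s^2\|y\|^2}\big]\ge\sqrt{\frac2\pi}\,\frac{\|w\|^2}{\sigma}\,e^{-3s^2f^2}.$$

Integrate over $s$, using $1/\|y\|=\frac2{\sqrt\pi}\int_0^\infty e^{-s^2\|y\|^2}\,\mathrm ds$. Fubini's theorem applies because $|w^\top y|/\|y\|\le\|w\|$. ∎

**Proof of Theorem 7(c).** Almost surely, the first $d$ columns of $H_1$ span $U_1$. The unsteered paths then span every $U_t$ and determine $J_t$, as the algorithm requires. The matrices $C_t$, the numbers $\nu_t$ and the epochs are deterministic functions of the model. Each particle satisfies $\hat x_i^t\sim\mathcal N(0,C_t^+)$.

*Number of epochs.* Suppose there are $k$ epochs, and let $\gamma_t$ be the log-volume added in passing from $C_t$ to $C_t^+$. Division by $4$ only shrinks the ellipsoid, so (3) still gives $C_t^{1/2}B\subseteq K_t$. Each of the $k-1$ divisions removes at most $d\log2$ of log-volume. By (2), each of the first $k-1$ epochs adds at least $2\theta$. The hypothesis on $\Gamma$ gives $\theta\ge d$. Arguing as in (8),

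$$\Gamma\ge\sum_t\gamma_t-(k-1)d\log2\ge(k-1)\theta .$$

Thus $k\le1+\frac13\log_2N\le\log_2N-1$, and so $2^k\le N/2\le N-d-1$.

*Gain in one epoch.* Fix a follower and drop its index. Its score is $w_1^\top h^1+\sum_\ell A_\ell$, where

$$A_\ell=\sum_{t\in\text{epoch }\ell}r_t\,\frac{w_t^\top y^t}{\|y^t\|}.$$

Let $\tau$ be the last anchor of epoch $\ell$. Put $Z=w_\tau^\top\hat x^\tau$ and $\sigma_\ell^2=\mathbb EZ^2$. For every $t$ in the epoch,

$$Z=w_t^\top\hat x^t+\sum_{t<s\le\tau}\sqrt{\nu_s}\,w_s^\top g^s .$$

This identity gives $\mathbb E[y^tZ]=w_t$ and

$$\sigma_\ell^2=\rho_\ell^2+\sum_{t\in\text{epoch }\ell}\nu_t\|w_t\|^2,\tag{13}$$

where $\rho_1=(w_1^\top S_1w_1)^{1/2}$ and $\rho_\ell=\sigma_{\ell-1}/2$ for $\ell\ge2$.

Let $f_t^2=\mathbb E\|y^t\|^2=\operatorname{tr}\big((C_t^+)^{-1}\big)$. In the notation of the proof of Proposition 2, $\delta_j=\nu_t/(s_j^++s_j)\ge\nu_t/(2s_j^+)$. Hence $r_t\ge\nu_tf_t/2$. Since $\sqrt{2/(3\pi)}>2/5$, Lemma 8 and (13) give

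$$\mathbb E|A_\ell|\ge\mathbb E[A_\ell\operatorname{sign}Z]\ge\frac{\sigma_\ell^2-\rho_\ell^2}{5\sigma_\ell}\ge\frac{\sigma_\ell-\rho_\ell}5 .$$

Summing over the epochs,

$$\sum_\ell\mathbb E|A_\ell|\ge\frac15\Big(\frac12\sum_\ell\sigma_\ell-\rho_1\Big).\tag{14}$$

*Selecting a path.* The gains $A_\ell$ are symmetric. They are independent across epochs and followers, and independent of $H_1$. Assign a fair random sign to any gain that equals zero.

Among the first $N-d-1$ followers, select the first whose $k$ signs are all positive. One exists with probability at least $1-1/e>1/2$, and its conditional expected gain is $\sum_\ell\mathbb E|A_\ell|$. If none exists, select the last follower, whose conditional expected gain is zero. The selected path has expected initial score zero. By (14),

$$10\,\mathbb E\max_iR_i\ge\frac12\sum_\ell\sigma_\ell-\rho_1 .$$

Alternatively, select the path with the largest initial score. Its gain has mean zero. As in the proof of Theorem 5, this gives $\mathbb E\max_iR_i\ge m_N\rho_1\ge\rho_1$, because $m_N\ge1$ for $N\ge8$. Adding the two bounds yields $\mathbb E\max_iR_i\ge\frac1{22}\sum_\ell\sigma_\ell$.

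Finally, by (2), the sum of $r_t^2/\nu_t$ over any epoch is at most $\theta+d\le2\theta$. Cauchy–Schwarz and (13) then give $\sigma_\ell\ge(2\theta)^{-1/2}\sum_{t\in\text{epoch }\ell}r_t\|w_t\|$. Therefore

$$\mathbb E\max_iR_i\ge\frac{\mathrm{OPT}}{22\sqrt{2\theta}}=\frac{\mathrm{OPT}}{22\sqrt{6\log2}}\sqrt{\frac{\log N}\Gamma}\ge\frac{\mathrm{OPT}}{50}\sqrt{\frac{\log N}\Gamma}.\qquad∎$$

**Proof of Proposition 10.** Fix small $\epsilon,\tau>0$ and put $r=1/(2\sqrt\tau)$. For each $j\in\{1,2,3\}$, define

$$u=e_j-\epsilon\sum_{i\ne j}e_i,\quad Q=uu^\top+\epsilon^4I,\quad M=(\tau Q)^{-1},\quad X=(M-I)^{1/2},\quad Y=XM^{-1}.$$

Let $y_i$ be the columns of $Y$, and set $D=\operatorname{diag}(r/\|y_i\|)$, $V=YD$ and $H=X-V$. Every column of $V$ has norm $r$, and

$$H^\top=L_jX^\top,\qquad\text{where }L_j=I-DM^{-1}.$$

Since $Y^\top Y=\tau Q-\tau^2Q^2$, letting $\tau\to0$ gives $DM^{-1}\to\frac12\operatorname{diag}(Q_{ii}^{-1/2})\,Q$. Letting $\epsilon\to0$ afterwards gives the limit $\frac12(2e_j-\mathbf 1)e_j^\top$, whose eigenvalues are $\frac12,0,0$. So $L_j$ tends to the identity matrix with column $j$ replaced by $\mathbf 1/2$, and

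$$L\triangleq L_1L_2L_3\ \longrightarrow\ \frac18\begin{pmatrix}4&2&3\\4&6&5\\4&6&9\end{pmatrix}.$$

We may therefore fix $\epsilon$ and $\tau$ so that $D^{-1}\succ M^{-1}$ for all three values of $j$, and so that $L$ has positive entries, column sums above $1.4$ and unequal row sums. By Perron–Frobenius, $L\psi=\lambda\psi$ for some $\lambda>1.4$ and some nonconstant vector $\psi$.

We next check that $V$ is the unique global maximizer of the SPREAD problem at $H$. Let $V+\Delta$ be feasible, and put $M'=I+(X+\Delta)^\top(X+\Delta)$. Feasibility gives $2v_i^\top\Delta_i\le-\|\Delta_i\|^2$ for each column. By concavity of $\log\det$ and the identity $Y=VD^{-1}$,

$$\log\det M'-\log\det M\le2\operatorname{tr}(Y^\top\Delta)+\operatorname{tr}(\Delta M^{-1}\Delta^\top)\le-\operatorname{tr}\big(\Delta(D^{-1}-M^{-1})\Delta^\top\big).$$

The right side is negative unless $\Delta=0$.

Now let $(H_t,X_t)$ run through the three constructions in the order $j=1,2,3$, repeated $k$ times. Set $J_t=H_{t+1}X_t^{-1}$ for $t<T$, $J_T=I$ and $c_t=0$. Starting from $H_1$, SPREAD visits exactly these matrices. At an anchor of type $j$, the probe values satisfy $z_t=L_jz_t^+=L_jz_{t+1}$. Hence $R^\circ=z_1=L^kR$.

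Choose $w$ with $X_T^\top w=\lambda^{-k}\psi$. Then $R=\lambda^{-k}\psi$ and $R^\circ=\psi$, which proves the claim. ∎
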